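# Round or Search: Minimax Rates for Differentially Private Convex Learning with Quantized Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for small devices often need both low-precision weights and a privacy guarantee. Feng and Venkitasubramaniam posed this task as private convex risk minimization over a grid. The utility bound for their algorithm, RQP-SGD, has a quantization term that does not decrease with the sample size $n$. We determine how closely any $(\epsilon,\delta)$-private algorithm can approach the best grid point.

We consider convex 1-Lipschitz losses on a cube of Euclidean radius 1 in $\mathbb R^d$, with $\epsilon\le1$ and $\delta\le\min\{\epsilon,1/20\}$. All coordinates use the same quantization levels, which include the two endpoints. Let $r$ be the worst-case cost of rounding a real-valued minimizer, so that $r=1/(2^b-1)$ for the uniform $b$-bit grid. Up to universal constants, quantization adds $\min\{r,\ d/(\epsilon n)\}$ to the minimax excess empirical risk and $\min\{r,\ \sqrt{rd/n}+d/(\epsilon n)\}$ to the minimax excess population risk. The same formulas hold for $\beta$-smooth losses, $\beta\ge1$, with the corresponding smaller $r$.

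When $\delta\to0$ and $\sqrt{d\log(1/\delta)}\ll\epsilon nr\ll d$, we also find the leading constant: the minimax excess empirical risk is $(1+o(1))r$. Throughout this range, deterministically rounding a real-valued private solution is asymptotically optimal.

## 1 Introduction

A model that runs on a sensor or a wearable device may have only a few bits for each weight, and its training data are often personal. Feng and Venkitasubramaniam [1] express both requirements in one problem: minimize a convex Lipschitz empirical loss over a $b$-bit grid, subject to differential privacy (DP). Their algorithm, RQP-SGD, follows each noisy gradient step with a randomized projection onto the grid. They argue that randomizing the quantizer improves the privacy-utility trade-off.

Their utility bound compares the averaged iterate with the real-valued optimum, and its quantization term does not depend on $n$. A deployed model must lie on the grid, however, and the optimum of their problem is the best *grid point*. Against that benchmark no approximation error is forced, since exhaustive non-private search has zero excess empirical risk. How much of the quantization error can a private algorithm remove, and how much data does it need?

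In this work we answer both questions in the worst case over convex losses. Two methods suffice. One solves the real-valued problem privately and rounds once. The other searches the grid with a multiscale exponential mechanism.

**Main Contribution.** Scale the Lipschitz constant and the radius of the parameter cube to 1. We allow any finite set of levels that is shared by the coordinates and contains the endpoints. The losses may be non-smooth or $\beta$-smooth with $\beta\ge1$, and we assume $\epsilon\le1$ and $\delta\le\min\{\epsilon,1/20\}$. On the uniform $b$-bit grid, the rounding cost $r$ is $1/(2^b-1)$ for non-smooth losses and $1/(2(2^b-1)^2)$ for $\beta=1$.

- **Minimax rates at every bit width (Theorem 5).** Write $\mathcal Q$ for the grid and $\mathcal W$ for the cube. Up to universal constants,
$$
E_{\rm emp}(\mathcal Q)\asymp E_{\rm emp}(\mathcal W)+\min\Big\{r,\frac d{\epsilon n}\Big\},\qquad
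E_{\rm pop}(\mathcal Q)\asymp E_{\rm pop}(\mathcal W)+\min\Big\{r,\sqrt{\frac{rd}n}+\frac d{\epsilon n}\Big\}.
$$
- **A plateau with an exact constant (Theorem 6).** For non-smooth losses on the uniform grid, if $\delta\to0$ and
$$2^b\sqrt{d\log(1/\delta)}\ll\epsilon n\ll2^bd,$$
then $E_{\rm emp}(\mathcal Q)=(1+o(1))r$. For $\beta=1$ the same holds with $4^b$ in place of $2^b$. Within this range, neither more data nor a randomized quantizer improves the leading constant.
- **A construction for fine grids.** A single grid cell is too small for one record to change the loss much within it. We tie the choice of a corner of one cell to the choice of a corner of the whole cube. This is what extends the plateau from $\epsilon n\approx d$ to $\epsilon n\approx d/r$.

The results are information-theoretic. The search method takes exponential time, and the hard losses are specially constructed. We make no lower-bound claim for logistic or hinge loss.

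### 1.1 Related Work

Optimal rates for private convex learning over a convex set are known [2, 3, 4, 5]. Approximate DP reduces the dimension dependence from $d$ to $\sqrt{d\log(1/\delta)}$. Our results show that this advantage disappears once the target error is below $r$ by a constant factor. Lin et al. [6] use randomized post-processing to turn approximate DP into pure DP, and obtain the real-valued pure-DP rate up to logarithms. For non-convex Lipschitz losses, Ganesh et al. [7] give upper and lower bounds whose privacy term is linear in $d$ up to logarithms. Their lower bound does not cover convex losses.

Without privacy, Li et al. [8] analyze the error floors of particular quantized training methods. Cheng et al. [9] study sample complexity with integer variables, for general Lipschitz objectives and for smooth strongly convex ones. We know of no published matching bounds in terms of the grid resolution for private convex learning.

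Several ingredients are borrowed. Indexing convex losses by subsets of a nearly orthogonal code is due to Feldman [10]. Our privacy argument is in the style of lower bounds for private selection [11, 12], with the padding and replication of records used in [2, 5]. The search method combines the exponential mechanism [13] with chaining. Its generalization analysis uses the Bregman decomposition of Carmon, Livni and Yehudayoff [14], with chaining in place of their single net.

## 2 Preliminary

**Differential Privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(S)\in O]\le e^\epsilon\Pr[\mathcal A(S')\in O]+\delta$$
for all events $O$ and all datasets $S,S'$ that differ in one record. We use post-processing, basic composition and group privacy [15]. The last states that, for datasets differing in at most $B$ records,
$$
\Pr[\mathcal A(S)\in O]\le e^{B\epsilon}\Pr[\mathcal A(S')\in O]+Be^{(B-1)\epsilon}\delta. \tag{1}
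$$

**Exponential Mechanism.** Suppose each of $K$ candidates has a score that changes by at most $\sigma$ when one record changes. Sampling a candidate with probability proportional to $e^{-\theta\cdot\text{score}}$ is $(2\theta\sigma,0)$-DP [13]. The expected score exceeds the minimum by at most $(\log K)/\theta$, because $\theta$ times this gap is at most the entropy of the sampling distribution.

**Quantized Risk Minimization.** Let $\mathcal W=[-M,M]^d$, with radius $R=M\sqrt d$. Let $\mathcal Q=\mathcal V^d$, where $\mathcal V\subset[-M,M]$ is finite and contains $\pm M$. Write $\Delta$ for the largest gap between consecutive levels, and put $s=\Delta\sqrt d/2$. The uniform grid of [1] has $s=R/(2^b-1)$. All norms are Euclidean.

Records belong to a finite universe of arbitrary size. A loss $l(w;z)$ is *admissible* if every $l(\cdot;z)$ is convex and $\rho$-Lipschitz on $\mathcal W$, with a $\beta$-Lipschitz gradient. Here $\beta\in[\rho/R,\infty]$, and $\beta=\infty$ means that no differentiability is required, as in [1]. The empirical and population losses are
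$$\hat L(w)=\frac1n\sum_{i=1}^nl(w;z_i),\qquad L(w)=\mathbb E_{z\sim P}\,l(w;z).$$

## 3 Method

**Problem Setting.** We rescale so that $\rho=R=1$. Then $M=1/\sqrt d$, $s\le1$ and $\beta\ge1$, and risks in the original units are $\rho R$ times those below. Throughout, $0<\epsilon\le1$ and $0\le\delta\le\min\{\epsilon,1/20\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

For $\mathcal K\in\{\mathcal Q,\mathcal W\}$, define
$$
E_{\rm emp}(\mathcal K)=\sup_l\inf_{\mathcal A}\sup_S\Big(\mathbb E\hat L(\mathcal A(S))-\min_{\mathcal K}\hat L\Big),\qquad
E_{\rm pop}(\mathcal K)=\sup_l\inf_{\mathcal A}\sup_P\Big(\mathbb E L(\mathcal A(S))-\min_{\mathcal K}L\Big).
$$
Here $l$ is admissible, $\mathcal A$ is an $(\epsilon,\delta)$-DP algorithm with output in $\mathcal K$, and $S\sim P^n$ in the second definition. The problem posed in [1] corresponds to $E_{\rm emp}(\mathcal Q)$. We write $E$ in statements that hold for both risks. Only the output has to be quantized, so the lower bounds also cover algorithms that quantize every iterate.

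The *rounding cost* is
$$
r=\varphi(s),\qquad\text{where}\quad\varphi(t)=\int_0^t\min\{\beta u,1\}\,du,
$$
and $\varphi(t)=t$ when $\beta=\infty$. Directly from the definition,
$$
\lambda\varphi(t)\le\varphi(\lambda t)\le\lambda^2\varphi(t)\quad(\lambda\ge1),\qquad
t^2/2\le\varphi(t)\le t\quad(0\le t\le1). \tag{2}
$$
If $K$ is closed and convex and $A$ is a 1-Lipschitz affine map, then $w\mapsto\varphi(\operatorname{dist}(Aw,K))$ is admissible. For finite $\beta$, this holds because $\varphi(\operatorname{dist}(\cdot,K))$ is the Moreau envelope of the distance function with parameter $1/\beta$.

### 3.1 Rounding and Searching

**Utility of Rounding.** The first method rounds each coordinate of a real-valued private solution to its nearest level.

**Theorem 1.** *For every $\lambda\in(0,1]$,*
$$
E(\mathcal Q)\le(1+\lambda)^2r+(1+1/\lambda)E(\mathcal W).
$$
*Moreover, every average $f$ of admissible losses satisfies $\min_{\mathcal Q}f\le\min_{\mathcal W}f+r$. Consequently, $E(\mathcal W)\le E(\mathcal Q)+r$.*

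*Proof.* Take $w\in\mathcal W$ with $f(w)-\min_{\mathcal W}f=\alpha$, and let $w+v$ be its nearest grid point, so $\|v\|\le s$. We claim that
$$
f(w+v)-\min_{\mathcal W}f\le(1+\lambda)^2r+(1+1/\lambda)\alpha. \tag{3}
$$
For $\beta=\infty$ this follows from the Lipschitz property.

For finite $\beta$, observe that each $w_i-v_i$ lies in the same closed gap as $w_i$. Hence $h(u)=f(w+uv)$ is defined on $[-1,1]$. Convexity gives
$$h'(-\lambda)\le\frac{h(0)-h(-\lambda)}\lambda\le\frac\alpha\lambda.$$
Also, $h'\le s$ and $h'$ is $\beta s^2$-Lipschitz. Thus $h'(u)\le\alpha/\lambda+s\varphi'(s(u+\lambda))$ for $u\in[0,1]$. Integration gives $h(1)-h(0)\le\alpha/\lambda+\varphi((1+\lambda)s)$, and (2) yields (3).

Rounding preserves privacy, so taking expectations in (3) proves the first statement. Taking $\alpha=0$ and $\lambda\to0$ proves the second. The third follows because an output in $\mathcal Q$ also lies in $\mathcal W$. ∎

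**Multiscale Search.** Halving every side of $\mathcal W$ repeatedly gives nested partitions, with boundaries assigned consistently. Level $j$ has $2^{dj}$ cells, each of radius $2^{-j}$.

> **Algorithm 1 (Multiscale search).** Start with $C_0=\mathcal W$. For $j=0,1,\dots$:
>
> 1. If $C_j$ contains exactly one grid point, return it as $\hat w$.
> 2. Set $\epsilon_j=\frac\epsilon4(3/4)^j$ and $\theta_j=\epsilon_jn2^j/4$.
> 3. Among the children $C$ of $C_j$ that meet $\mathcal Q$, sample $C_{j+1}$ with probability proportional to $\exp(-\theta_j\min_{C\cap\mathcal Q}\hat L)$.

**Theorem 2.** *Algorithm 1 is $(\epsilon,0)$-DP. For every admissible loss,*
$$
\mathbb E\hat L(\hat w)-\min_{\mathcal Q}\hat L\le\frac{34d}{\epsilon n},\qquad
\mathbb EL(\hat w)-\min_{\mathcal Q}L\lesssim\frac1{\sqrt n}+\sqrt{\frac{rd}n}+\frac d{\epsilon n}.
$$

*Proof.* Subtract from every score at step $j$ the value of $\hat L$ at the center of $C_j$. This leaves the sampling probabilities unchanged, and the new scores have sensitivity at most $2^{1-j}/n$. Step $j$ is therefore $\epsilon_j$-DP, and $\sum_j\epsilon_j=\epsilon$.

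Step $j$ increases the best available loss by at most $d\log2/\theta_j$ in expectation. These increases sum to at most $48(\log2)d/(\epsilon n)$, which proves the empirical bound.

For the population bound, extend each loss to a convex 1-Lipschitz function on $\mathbb R^d$, and let $w^*$ minimize $L$ on $\mathcal W$. First-order optimality and the subdifferential sum rule give subgradients $g_z\in\partial l(w^*;z)$ with $\|g_z\|\le1$ whose mean $\bar g$ satisfies $\langle\bar g,w-w^*\rangle\ge0$ on $\mathcal W$. Following [14], put
$$
D_z(w)=l(w;z)-l(w^*;z)-\langle g_z,w-w^*\rangle.
$$
This function is nonnegative and 2-Lipschitz. Write $D$ and $\hat D$ for its population and sample means. Then $D(w)\le L(w)-L(w^*)$.

We claim that for each $\lambda\in(0,1/2]$ there is a random variable $Z$ such that
$$
|\hat D(w)-D(w)|\le\lambda D(w)+Z\quad\text{for all }w\in\mathcal Q,\qquad\mathbb EZ\le\frac{576d}{\lambda n}. \tag{4}
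$$
In each cell that meets $\mathcal Q$, fix a grid point that minimizes $D$. Let $\pi_jw$ be this point for the level-$j$ cell containing $w$, and let $\pi_{-1}w=w^*$. Then
$$D(\pi_{j-1}w)\le D(\pi_jw)\le D(w),$$
and there is a finite level $J$ at which $\pi_Jw=w$ for all $w\in\mathcal Q$.

The increment $X_z=D_z(\pi_jw)-D_z(\pi_{j-1}w)$ depends on $w$ only through its level-$j$ cell. With $a_j=2^{3-j}$, it satisfies
$$
|X_z|\le a_j,\qquad\mathbb EX_z^2\le a_j\mathbb E|X_z|\le2a_jD(\pi_jw).
$$
Set $\lambda_j=\frac\lambda4(3/4)^j$ and $\tau_j=\lambda_j/(2a_j)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the sample mean $\hat X$ obeys
$$
\mathbb E\exp\Big(n\tau_j\big[\pm(\hat X-\mathbb EX)-\lambda_jD(\pi_jw)\big]\Big)\le1.
$$
Let $Z_j$ be the maximum of the bracket over both signs and all level-$j$ cells that meet $\mathcal Q$. Jensen's inequality gives
$$
\mathbb EZ_j\le\frac{\log(2\cdot2^{dj})}{n\tau_j}\le\frac{64d}{\lambda n}(j+1)(2/3)^j.
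$$
Summing the increments proves (4) with $Z=\sum_{j\le J}Z_j$.

Now let $w_{\mathcal Q}$ minimize $L$ on $\mathcal Q$, and put $e=L(\hat w)-L(w_{\mathcal Q})$. By Theorem 1, $D(w_{\mathcal Q})\le r$ and $D(\hat w)\le e+r$. With $\hat g$ the sample mean of $g_z$, (4) gives
$$
e\le\hat L(\hat w)-\hat L(w_{\mathcal Q})+2\|\hat g-\bar g\|+\lambda(e+2r)+2Z.
$$
Since $\mathbb E\|\hat g-\bar g\|\le1/\sqrt n$, we obtain
$$
\mathbb Ee\lesssim\frac d{\epsilon n}+\frac1{\sqrt n}+\lambda r+\frac d{\lambda n}.
$$
Choose $\lambda=\min\{1/2,\sqrt{d/(rn)}\}$ and use $\epsilon\le1$. ∎

### 3.2 Lower Bounds

**Linking a Cell to the Cube.** We first construct a convex penalty that, on the grid, pushes a block of coordinates toward the corners of the cube.

Let $o$ be the midpoint of a largest gap in $\mathcal V$. Fix an integer $t\ge1$ with $k=\lfloor d/(t+1)\rfloor\ge1$. For $w\in\mathcal W$, let $y$ be its first $k$ coordinates, and let $x$ be its next $tk$ coordinates with $o$ subtracted from each. The vector $v=\sqrt{d/k}\,y$ lies in the unit ball. Write $y^{(t)}$ for $y$ repeated $t$ times. For $\lambda\in(0,1]$, define
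$$
P_\lambda(w)=\frac{\|x-\lambda s\,y^{(t)}\|}{\sqrt{1+ts^2}},\qquad s'=\frac{s\sqrt{tk/d}}{\sqrt{1+ts^2}}.
$$

**Lemma 1.** *The loss $\varphi\circ P_\lambda$ is admissible, and*
$$P_\lambda(w)\ge s'(1-\lambda\|v\|)\qquad\text{for all }w\in\mathcal Q.$$
*For every $c\in\{\pm1/\sqrt k\}^k$, equality holds at some grid point $u(c)$ with $v=c$.*

*Proof.* The function $P_\lambda$ is the norm of a 1-Lipschitz affine map, which gives admissibility. On the grid, every $|x_i|\ge\Delta/2=s/\sqrt d$, so $\|x\|\ge s\sqrt{tk/d}$. Also, $\|s\,y^{(t)}\|=s\sqrt{tk/d}\,\|v\|$. The triangle inequality gives the bound.

For equality, take $y=\sqrt{k/d}\,c$, whose entries are $\pm M$, and $x=s\,y^{(t)}$, whose entries are $\pm\Delta/2$. Set any unused coordinates to $M$. ∎

We also need a standard code. For $\theta\in(0,1)$, there are $N=\lfloor e^{\theta^2k/4}\rfloor$ vectors
$$
c_1,\dots,c_N\in\{\pm1/\sqrt k\}^k\quad\text{with}\quad\langle c_i,c_j\rangle\le\theta\quad(i\ne j). \tag{5}
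$$
Random vectors work by a union bound, since each pair fails with probability at most $e^{-\theta^2k/2}$.

**The Cost of Privacy.** The next lemma encodes a selection problem in which a wrong answer costs almost all of $r$, although only an $O_\eta(r)$ fraction of the records needs to carry information.

**Lemma 2.** *For each $\eta\in(0,1/20]$ there is $a_\eta>0$ such that the following holds when $d\ge1/a_\eta$. There exist*

- *grid points $u_1,\dots,u_N$, with $N\ge e^{a_\eta d}$;*
- *nonnegative admissible losses $l_0$ and $l_U$, for $U\subseteq[N]$;*
- *lists $I(w)\subseteq[N]$ of size at most $2/\eta^2$, for $w\in\mathcal Q$;*
- *a weight $0<p_0\le\min\{1,4r/\eta^4\}$.*

*They satisfy $l_0(u_j)=0$ for all $j$, and $l_U(u_j)=0$ for $j\in U$. For all $p\in[0,p_0]$ and $w\in\mathcal Q$,*
$$
U\cap I(w)=\emptyset\quad\Longrightarrow\quad(1-p)l_0(w)+p\,l_U(w)\ge(1-7\eta)\,r\,\frac p{p_0}. \tag{6}
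$$

*Proof.* Use (5) with $\theta=\eta^2/2$, in a dimension $k\ge\eta d/2$ specified below. Put
$$
K_U=\operatorname{conv}\big(\{0\}\cup\{c_j:j\in U\}\big),\qquad I_\zeta=\{j:\langle\zeta,c_j\rangle>\eta\|\zeta\|\}\quad(\zeta\in\mathbb R^k).
$$
If $|I_\zeta|=m$, then
$$m^2\eta^2\le\Big\|\sum_{j\in I_\zeta}c_j\Big\|^2\le m+m^2\eta^2/2,$$
so $m\le2/\eta^2$. If $U\cap I_\zeta=\emptyset$, projecting onto the direction of $\zeta$ gives
$$
\operatorname{dist}(\zeta,aK_U)\ge\|\zeta\|-a\eta\qquad(a>0). \tag{7}
$$
Because $l_0\ge0$, it suffices to prove (6) at $p=p_0$.

*Case $r\ge\eta^4/4$.* Take $k=d$, $p_0=1$ and $l_0=0$. Write $\zeta=w-o\mathbf1$, and set
$$
u_j=o\mathbf1+sc_j,\qquad l_U(w)=\varphi(\operatorname{dist}(\zeta,sK_U)),\qquad I(w)=I_\zeta.
$$
Every grid point has $\|\zeta\|\ge s$. If $U\cap I(w)=\emptyset$, then (7) and (2) give $l_U(w)\ge(1-\eta)^2r$.

*Case $r<\eta^4/4$.* Apply Lemma 1 with $t=\lceil1/\eta\rceil$. For $d$ large in terms of $\eta$, we have $tk/d\ge1-\eta$ and $k/d\ge\eta/2$. Since $s^2\le2r$, we also have $ts^2\le\eta$. Hence $s'\ge(1-\eta)s$. Set
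$$
u_j=u(c_j),\qquad l_0=\varphi\circ P_1,\qquad l_U(w)=\varphi\big(\sqrt{k/d}\,\operatorname{dist}(v,K_U)\big),\qquad I(w)=I_v,
$$
and take $p_0=4r/\eta^3\le\eta$. The loss $l_U$ is admissible because it equals $\varphi(\operatorname{dist}(y,\sqrt{k/d}\,K_U))$.

If $\|v\|<2\eta$, Lemma 1 and (2) give
$$(1-p_0)l_0(w)\ge(1-\eta)(1-3\eta)^2r\ge(1-7\eta)r.$$
If $\|v\|\ge2\eta$ and $U\cap I(w)=\emptyset$, then (7) gives $l_U(w)\ge\varphi(\eta\sqrt{\eta/2})\ge\eta^3/4$. Thus $p_0l_U(w)\ge r$.

In both cases, the required values at $u_j$ follow from the definitions. ∎

**Theorem 3.** *For each $\eta\in(0,1/20]$ there is $c_\eta>0$ such that, if $d\ge1/c_\eta$ and $\delta\le\min\{\epsilon,\eta\}$, both risks satisfy*
$$
E(\mathcal Q)\ge(1-17\eta)\min\Big\{r,\frac{c_\eta d}{\epsilon n}\Big\}.
$$

*Proof.* We choose random sets that have a common element, and show that a private algorithm cannot locate one.

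Use Lemma 2. Draw independent sets $U_1,\dots,U_\nu\subseteq[N]$, each containing every index independently with probability $\vartheta=\eta^3/16$, where
$$\nu=\Big\lfloor\frac{a_\eta d}{2\log(1/\vartheta)}\Big\rfloor.$$
Their intersection is empty with probability at most $\exp(-N\vartheta^\nu)\le\exp(-e^{a_\eta d/2})$. For large $d$, this is at most $\eta$, and $\nu$ is at least a positive $\eta$-dependent multiple of $d$.

*The dataset.* Put
$$
g=\max\{1,\lfloor\eta/\epsilon\rfloor\},\qquad n'=\min\{n,\nu g\},\qquad p=\min\{p_0,n'/n\},\qquad\kappa=pn/n'\le1.
$$
Then $g\epsilon\le1$, $g\delta\le\eta$ and $g\ge\eta/(2\epsilon)$.

A record is either a blank, with loss $l_0$, or a set $U$, with loss $(1-\kappa)l_0+\kappa l_U$. This loss family is admissible and does not depend on the random sets. Let record $i\le n'$ be $U_{\lceil i/g\rceil}$, and let the remaining records be blank. The average loss is
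$$
f=\frac1{n'}\sum_{i=1}^{n'}\big[(1-p)l_0+p\,l_{U_{\lceil i/g\rceil}}\big].
$$
For the empirical problem, the algorithm receives this dataset. For the population problem, it receives $n$ rows drawn from it uniformly with replacement. In either case the objective is $f$.

*The effect of privacy.* Let $w$ be the output, and fix $a\le\nu$. Let $B$ count the input records that come from the rows assigned to $U_a$. In the empirical problem, $B\le g$. In the population problem, $B$ is binomial with mean at most $g$. Using $e^\epsilon-1\le2\epsilon$, in both cases
$$
\mathbb Ee^{B\epsilon}\le e^2,\qquad\mathbb E\big[Be^{(B-1)\epsilon}\big]\le e^2g.
$$
Condition on the sampled row indices. Replace these $B$ records by blanks, and call the resulting output $w'$. Since $w'$ is independent of $U_a$,
$$\Pr[U_a\cap I(w')\ne\emptyset]\le2\vartheta/\eta^2=\eta/8.$$
Apply (1) for each fixed choice of the sets, and then average over the sets and the row indices. This gives
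$$
\Pr[U_a\cap I(w)\ne\emptyset]\le e^2(\eta/8+g\delta)\le9\eta.
$$

*The excess risk.* Let $G=(1-7\eta)rp/p_0$. If the sets have a common element, then $\min_{\mathcal Q}f=0$. The excess risk is nonnegative in any case, so (6) implies
$$
f(w)-\min_{\mathcal Q}f\ge\frac G{n'}\sum_{i=1}^{n'}\mathbf1\{U_{\lceil i/g\rceil}\cap I(w)=\emptyset\}-G\,\mathbf1\Big\{\bigcap_aU_a=\emptyset\Big\}.
$$
The right side has expectation at least $(1-10\eta)G$, so some fixed choice of the sets gives at least this excess risk. Finally, $(1-10\eta)(1-7\eta)\ge1-17\eta$ and
$$
\frac{rp}{p_0}=\min\Big\{r,\frac{r\nu g}{p_0n}\Big\}\ge\min\Big\{r,\frac{\eta^5\nu}{8\epsilon n}\Big\}.\qquad∎
$$

**The Cost of Sampling.** We first record the usual two-point bounds, which also handle small dimensions.

**Lemma 3.** *For $\mathcal K\in\{\mathcal Q,\mathcal W\}$, we have $E(\mathcal K)\gtrsim\min\{1,1/(\epsilon n)\}$ and $E_{\rm pop}(\mathcal K)\gtrsim1/\sqrt n$. The second bound does not require privacy.*

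*Proof.* Use $l(w;z)=z\langle\mathbf1,w\rangle/\sqrt d$ with $z\in\{-1,0,1\}$. Consider two instances in which $z$ has mean $a$ and $-a$. If their output distributions have total variation distance $\tau$, their excess risks sum to at least $2a(1-\tau)$. Changing one record changes a private output distribution by at most $1-e^{-\epsilon}+\delta\le\min\{2\epsilon,0.7\}$ in total variation.

For empirical risk, take $\min\{n,\max\{1,\lfloor1/(4\epsilon)\rfloor\}\}$ records equal to $1$ in one instance and to $-1$ in the other, with the rest zero. Then $\tau\le0.7$.

For population risk, put mass $\min\{1,1/(4\epsilon n)\}$ on $1$ or on $-1$, with the rest on zero. The samples can be coupled to differ in at most $1/(4\epsilon)$ records in expectation, so $\tau\le1/2$.

For the second bound, take $z\in\{\pm1\}$ with mean $\pm1/(4\sqrt n)$. Pinsker's inequality gives $\tau\le1/2$. ∎

**Theorem 4.** *There is an admissible loss for which every algorithm with output in $\mathcal Q$, private or not, has worst-case excess population risk*
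$$\gtrsim\min\{r,\sqrt{rd/n}\}.$$

*Proof.* Since $r\le1$, Lemma 3 lets us assume that $d$ exceeds a universal constant.

Apply Lemma 1 with $t=1$ and $\lambda=1/2$. Then $k/d\ge1/3$ and $s'\ge s/\sqrt6$. Put $l_0=\varphi\circ P_{1/2}$ and $p=\varphi(s'/2)$, so that $r/24\le p\le1/2$. By Lemma 1 and (2),
$$
l_0(w)\ge p(2-\|v\|)\qquad(w\in\mathcal Q), \tag{8}
$$
with equality at every $u(c)$.

Take the code (5) with $\theta=1/4$, so $\log N\gtrsim d$, and define $h_j(v)=(\langle c_j,v\rangle-0.8)_+^2$. Since $\|c_i+c_j\|\le\sqrt{2.5}<1.6$ for $i\ne j$, at most one $h_j$ is nonzero at any point of the unit ball. For $\xi\in\{\pm1\}^N$, let
$$
l_\xi(w)=\frac1{12}\Big(\|v\|^2+\sum_j\xi_jh_j(v)\Big).
$$
On the unit ball, the expression in parentheses is continuously differentiable and piecewise quadratic. Its Hessian lies between $0$ and $4I$, and its gradient has norm at most $2.4$. The map $w\mapsto v$ has norm at most $\sqrt3$, so $l_\xi$ is admissible.

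Define a distribution $\mathcal P_j$ as follows. With probability $1-p$, the record has loss $l_0$. Otherwise it has loss $l_\xi$, where the signs are independent, $\mathbb E\xi_j=-\gamma$, and all other signs have mean zero. By (8) and $1-\|v\|^2\le2(1-\|v\|)$, its population loss satisfies
$$
L_j(w)\ge(1-p)p+\frac p{12}-\frac{p\gamma}{12}h_j(v)\qquad(w\in\mathcal Q).
$$
Equality holds at $u(c_j)$, where $h_j=1/25$. An output with $h_j(v)=0$ therefore has excess risk at least $p\gamma/300$. An output with $h_j(v)>0$ identifies $j$.

Let $\mathcal P_0$ be the distribution with all signs unbiased. Then $\mathrm{KL}(\mathcal P_j\|\mathcal P_0)\le p\gamma^2$. For uniform $j$, Fano's inequality bounds the probability of identifying $j$ by $(np\gamma^2+\log2)/\log N$. This is at most $1/2$ when $N\ge16$ and
$$\gamma=\min\Big\{1,\sqrt{\frac{\log N}{4np}}\Big\}.$$
Some $\mathcal P_j$ thus has excess risk at least $p\gamma/600\gtrsim\min\{r,\sqrt{rd/n}\}$. ∎

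### 3.3 The Optimal Privacy-Utility Trade-off

**Minimax Rates.** The preceding bounds match in all parameters.

**Theorem 5.** *For all $n,d\ge1$, every grid $\mathcal Q$ as in Section 2, $\beta\in[1,\infty]$, $0<\epsilon\le1$ and $0\le\delta\le\min\{\epsilon,1/20\}$,*
$$
E_{\rm emp}(\mathcal Q)\asymp E_{\rm emp}(\mathcal W)+\min\Big\{r,\frac d{\epsilon n}\Big\},
$$
$$
E_{\rm pop}(\mathcal Q)\asymp E_{\rm pop}(\mathcal W)+\min\Big\{r,\sqrt{\frac{rd}n}+\frac d{\epsilon n}\Big\}.
$$

*Proof.* Let $X$ be the minimum in the relevant formula. Let $Y=0$ for empirical risk and $Y=1/\sqrt n$ for population risk. By Lemma 3, $Y\lesssim E(\mathcal Q)$ and $Y\lesssim E(\mathcal W)$.

Theorem 3 with $\eta=1/20$, together with Lemma 3 for bounded $d$, gives $E(\mathcal Q)\gtrsim\min\{r,d/(\epsilon n)\}$. Adding Theorem 4 in the population case gives $E(\mathcal Q)\gtrsim X$.

If $X=r$, Theorem 1 gives $E(\mathcal Q)\le2E(\mathcal W)+4X$. It also gives $E(\mathcal W)\le E(\mathcal Q)+X\lesssim E(\mathcal Q)$.

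If $X<r$, Theorem 2 gives $E(\mathcal Q)\lesssim Y+X\lesssim E(\mathcal W)+X$. Applying Theorem 2 and the last statement of Theorem 1 to grids whose spacing tends to zero gives
$$E(\mathcal W)\lesssim Y+\frac d{\epsilon n}\le Y+X\lesssim E(\mathcal Q).\qquad∎$$

**The Plateau.** We now use one result about the real-valued problem. For convex 1-Lipschitz losses on a convex set of diameter 2, with $\epsilon\le1$ and $0<\delta\le1/20$, Gopi, Lee and Liu [4, Theorems 1.2 and 1.3] give algorithms showing that
$$
E_{\rm emp}(\mathcal W)\lesssim\frac{\sqrt{d\log(1/\delta)}}{\epsilon n},\qquad
E_{\rm pop}(\mathcal W)\lesssim\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{\epsilon n}. \tag{9}
$$
Their statements assume $\epsilon<1/10$. Running their algorithms with $\epsilon/20$ covers our range.

**Theorem 6.** *Consider any sequence of instances as in Theorem 5 with $0<\delta\to0$ and*
$$
\frac{\epsilon nr}{\sqrt{d\log(1/\delta)}}\to\infty,\qquad\frac{\epsilon nr}d\to0.
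$$
*Then $E_{\rm emp}(\mathcal Q)=(1+o(1))r$. If also $r\sqrt n\to\infty$, then $E_{\rm pop}(\mathcal Q)=(1+o(1))r$. Both values are attained by nearest-level rounding of the algorithms in (9).*

*Proof.* The hypotheses force $d\to\infty$. For each fixed $\eta$, Theorem 3 eventually gives $E(\mathcal Q)\ge(1-17\eta)r$. The relevant bound in (9) is $o(r)$, so (3) bounds the excess risk after rounding by $((1+\lambda)^2+o(1))r$ for each fixed $\lambda$. Let $\eta$ and $\lambda$ tend to zero. ∎

For example, take non-smooth losses on the uniform $b$-bit grid, with $d$ large and $\delta\le\epsilon$ small. Excess empirical risk $1.01r$ is achievable with $O(2^b\sqrt{d\log(1/\delta)}/\epsilon)$ records. Excess empirical risk $0.99r$ requires $\Omega(2^bd/\epsilon)$ records, and that order suffices even under pure DP.

**RQP vs. Deterministic Rounding.** Theorem 3 applies to every private randomized quantizer. The particular quantizer of [1] also has an error floor of its own.

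It returns the nearest level with probability $q$ and otherwise returns a uniformly chosen different level. For $q\ge2^{-b}$, this is the same as resetting to a uniform level with probability $\omega=(1-q)2^b/(2^b-1)$. Suppose an algorithm ends by applying this operation independently to each coordinate, and give every record the non-smooth loss $\|w+M\mathbf1\|$.

The number $B$ of coordinates reset to a positive level is binomial with mean $\omega d/2$. If $\omega d\ge2$, then $\mathbb EB^2\le2(\mathbb EB)^2$. By Hölder's inequality, the excess risk is at least
$$
M\,\mathbb E\sqrt B\ge M\frac{(\mathbb EB)^{3/2}}{(\mathbb EB^2)^{1/2}}\ge\frac{\sqrt\omega}2
$$
for every $n$. Attaining risk $O(2^{-b})$ on the non-smooth class therefore requires $1-q=O(4^{-b}+1/d)$. With the values $b=4$ and $q=0.95$ considered in [1], and $d\ge38$, this floor exceeds $1.7r$.

## 4 Conclusion

We determined, up to universal constants, what a shared scalar quantizer adds to the empirical and population risk of private convex learning, for $\epsilon\le1$ and $\delta\le\min\{\epsilon,1/20\}$. The better of rounding and multiscale search is always optimal in order. On the plateau of Theorem 6, deterministic rounding also has the optimal leading constant, so randomized quantization cannot give a constant-factor worst-case improvement there.

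Two directions remain open. First, our hard losses are worst-case constructions, and the results do not rule out gains on particular models such as the classifiers tested in [1]. Second, the lower bounds use the product structure of the grid and a gap shared by many coordinates. Mixed-precision grids and high-rate vector quantizers may have different rates.
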